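# PRUNING THE COLOSSEUM: A SHORT PROOF THAT QUASI-GRADIENT DESCENT REACHES CLARKE STATIONARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Colosseum of Mechanisms (CoM) objective is a sum of pointwise minima of smooth losses. Its main theorem states that *Quasi*-Gradient Descent obeys the usual gradient descent bound and reaches $\varepsilon$-Clarke stationarity in $\mathcal O(\varepsilon^{-2})$ iterations. We prove this from two short lemmas, with the same step sizes and constants. One is the classical quadratic upper bound, applied to each observation. The other replaces all the nonsmooth analysis: write the objective as a single minimum, delete the redundant pieces, and project onto the convex hull of the remaining gradients. The proof starts from the definition of the Clarke subdifferential by limits of gradients. It uses no subdifferential calculus and no theorem on almost-everywhere differentiability. It also covers arbitrary tie-breaking and shared parameters.

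## 1 INTRODUCTION

When several mechanisms compete to explain a dataset, a natural objective charges each observation $i\in I$ the loss of its best mechanism $j\in J$:

$$\ell(\theta):=\sum\nolimits_{i\in I}\min_{j\in J}\ell_j(i,\theta),\qquad \theta\in\mathbb R^d. \tag{1}$$

The CoM paper (Anonymous, 2026) minimizes (1) by *Quasi*-Gradient Descent (*Quasi*-GD), which averages the winning gradients at each observation and steps against their sum. Its main result has two parts. The *rate* says that this direction becomes small (Theorem 3.7 there). The *certificate* says that a small direction implies approximate Clarke stationarity (Corollary 3.8 there).

The rate comes from a classical argument, which we do not claim. Khamaru & Wainwright (2018, Theorem 1) obtain the same bound for a smooth function minus a convex one, a class containing $\ell$. Ding et al. (2024, Theorem 4.6) prove its analogue for a gradient version of Lloyd's algorithm. The underlying quadratic upper bound also drives recent methods for upper-$\mathcal C^2$ functions (Aragón-Artacho et al., 2025; Kanzow et al., 2026).

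The machinery enters with the certificate. One must show that the direction is a convex combination of limits of true gradients of $\ell$, although ties can destroy differentiability. Three routes are available.

The first, taken by the CoM paper, is Clarke's calculus. It computes the subdifferential of each minimum by the maximum rule, changes sign to obtain regular functions, and applies the exact sum rule. These rules are developed through generalized directional derivatives. They reach limits of gradients through the gradient formula, which rests on the theorems of Rademacher and Fubini (Clarke, 1990, Theorem 2.5.1).

The second is semiconcavity. Every supergradient of a semiconcave function is a convex combination of limits of gradients (Cannarsa & Sinestrari, 2004, Theorem 3.3.6). This is quick to cite, but it contains the whole certificate. Its proof combines a separation argument with the density of points of differentiability, itself a theorem.

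The third, and the closest to ours, is the structure theory of piecewise smooth functions. It describes a continuous selection of smooth functions, its directional derivatives and its subdifferential through essentially active pieces (Scholtes, 2012, Chapter 4), or works with minimal local representations (Rockafellar, 2003).

We borrow the minimal representation from the third route and the separation step from the second. Our contribution is to observe that, for a minimum, these two ideas need none of the surrounding theory. A piece that cannot be deleted must be strictly lowest somewhere, and there differentiability is automatic. Applying this to whole assignments removes the sum rule as well. Section A contains the complete proof, which cites no result.

## 2 Reduction to a Single Minimum

A small example shows what must be deleted. Fit two centers $\theta_1,\theta_2\in\mathbb R$ to the observations $y=\pm1$ under the loss $\frac12(\theta_j-y)^2$. At the origin all four assignments of observations to centers tie, and nearby

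$$\ell(\theta)=1+\tfrac12\|\theta\|^2-|\theta_1-\theta_2|.$$

The limits of gradients at the origin are $\pm(1,-1)$, which come from the two assignments that separate the observations. The other two assignments have gradient $0$, which is not such a limit. However, deleting them leaves $\ell$ unchanged near the origin, and their gradient lies in the convex hull of the surviving ones.

In general, give each assignment $\sigma:I\to J$ the loss $R_\sigma(\theta):=\sum_{i\in I}\ell_{\sigma(i)}(i,\theta)$. Since the values $\sigma(i)$ can be chosen independently,

$$\ell(\theta)=\min_{\sigma:I\to J}R_\sigma(\theta). \tag{2}$$

This is the identity in Theorem 2.1 of the CoM paper; see also Ding et al. (2024) and Van Dessel & Glineur (2025). Only the proof ranges over assignments, so their exponential number costs nothing.

## 3 Convergence Analysis

The set $I$ is finite and nonempty, and norms are Euclidean. We keep the three assumptions of the CoM paper.

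(A1) There are finitely many mechanisms, and at least one.

(A2) Each $\ell_j(i,\cdot)$ has an $L_0$-Lipschitz gradient on $\mathbb R^d$, with $L_0>0$. Set $L:=|I|L_0$.

(A3) The infimum $\ell^\star$ of $\ell$ is finite.

That paper also gives each mechanism its own block of coordinates. We do not need this restriction.

### 3.1 Clarke Subgradients of a Finite Minimum

We use the definition under which the original result is stated.

**Definition 3.1** (Clarke, 1975). *For a locally Lipschitz $\varphi:\mathbb R^d\to\mathbb R$,*

$$\partial^C\varphi(\theta):=\operatorname{conv}\big\{\lim\nolimits_m\nabla\varphi(\theta^m)\big\}, \tag{3}$$

*where $\theta^m\to\theta$ ranges over sequences of points of differentiability along which the gradients converge.*

The next lemma turns the example of Section 2 into a general test.

**Lemma 3.2 (Pruning).** *Let $\varphi$ be the minimum of finitely many continuously differentiable functions on $\mathbb R^d$. Suppose that $\theta,g\in\mathbb R^d$ satisfy, for every $v\in\mathbb R^d$,*

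$$\varphi(\theta+tv)\leqslant\varphi(\theta)+t\langle g,v\rangle+o(t)\qquad\text{as }t\downarrow0. \tag{4}$$

*Then $g\in\partial^C\varphi(\theta)$.*

### 3.2 From One Observation to the Sum

Write $J_{min}(i,\theta):=\operatorname{argmin}_{j\in J}\ell_j(i,\theta)$ for the winners at observation $i$. Averaging their gradients with arbitrary weights and summing over $i$ gives the convex set

$$G(\theta):=\sum\nolimits_{i\in I}\operatorname{conv}\{\nabla\ell_j(i,\theta):j\in J_{min}(i,\theta)\}. \tag{5}$$

The *Quasi*-GD direction $\widetilde\nabla_s\ell(\theta)$ uses weights proportional to $\|\nabla\ell_j(i,\theta)\|^{-2}$. If a winner has zero gradient, the observation contributes zero, which amounts to giving that winner all the weight. In both cases $\widetilde\nabla_s\ell(\theta)\in G(\theta)$, and we use nothing else about it.

**Lemma 3.3 (Quadratic upper bound).** *Under (A1-2), for all $\theta,v\in\mathbb R^d$ and $g\in G(\theta)$,*

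$$\ell(\theta+v)\leqslant\ell(\theta)+\langle g,v\rangle+\tfrac L2\|v\|^2. \tag{6}$$

### 3.3 The Iteration and Its Rate

From any starting point $\theta^{(0)}$, consider

$$\theta^{(k+1)}=\theta^{(k)}-\alpha g_k,\qquad g_k\in G(\theta^{(k)}). \tag{7}$$

Inequality (6) serves twice. At $v=-\alpha g_k$ it gives the rate. For small $v$ it is the hypothesis of Lemma 3.2, which gives the certificate.

**Theorem 3.4 (Convergence).** *Assume (A1-3), let $\alpha\in(0,1/L]$, and put $\Delta:=\ell(\theta^{(0)})-\ell^\star$. Every sequence (7) has $g_k\in\partial^C\ell(\theta^{(k)})$ for all $k$, and for all $K\geqslant0$,*

$$\min_{0\leqslant k\leqslant K}\|g_k\|^2\leqslant\frac{2\Delta}{\alpha(K+1)}. \tag{8}$$

**Corollary 3.5.** *Under the same hypotheses, for every $\varepsilon>0$ there is an index $1\leqslant k\leqslant\lfloor2\Delta/(\alpha\varepsilon^2)\rfloor+1$ with*

$$\operatorname{dist}\big(0,\partial^C\ell(\theta^{(k)})\big)\leqslant\|g_k\|<\varepsilon.$$

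Taking $g_k=\widetilde\nabla_s\ell(\theta^{(k)})$ gives Theorem 3.7 and Corollary 3.8 of the CoM paper. The index starts at $1$ because *Quasi*-GD takes one step before testing its stopping rule.

**Remark 3.6 (The directional definition).** The appendix of the CoM paper also defines $g\in\partial^C\ell(\theta)$ by requiring $\langle g,v\rangle\leqslant\ell^\circ(\theta;v)$ for all $v$. The theorem holds under that definition too, by a standard observation. Choose the base point $u=\theta-tv$ and apply (6) to $-tv$:

$$\ell^\circ(\theta;v):=\limsup_{u\to\theta,\ t\downarrow0}\frac{\ell(u+tv)-\ell(u)}t\geqslant\limsup_{t\downarrow0}\frac{\ell(\theta)-\ell(\theta-tv)}t\geqslant\langle g,v\rangle.$$

Passing from this inequality to (3) is the job of Clarke's gradient formula, which Lemma 3.2 lets us avoid.

## 4 Subdifferential Characterization

The original analysis computes $\partial^C\ell$ before proving convergence. Here that computation is an optional consequence.

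**Proposition 4.1.** *Under (A1-2), $\partial^C\ell(\theta)=G(\theta)$ for every $\theta$.*

For a single observation, this is the minimum rule of the CoM paper (its Theorem 3.2). Substituting that case into (5) gives its sum rule (its Theorem 3.4). The proposition also shows that (7) allows every Clarke subgradient as a direction.

## 5 Discussion

The convergence theorem needs only a quadratic upper bound and the finiteness of the set of assignments. The minimum-norm computation, block orthogonality, mechanism-wise majorants and Clarke regularity all drop out. For the rate, this recovers the classical argument in its bare form. For the certificate, it replaces the general theorems of Section 1 by one deletion argument and one projection onto a polytope.

Finiteness is also the limit of the method. An infinite family of pieces need not have a minimal subfamily, and there the theory of semiconcave functions remains the appropriate tool.

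## A Proofs for the Convergence Analysis

**Proof of Lemma 3.2.**

*Prune.* Among the given functions, choose a smallest nonempty subfamily $\mathcal F$ whose minimum equals $\varphi$ on a neighborhood of $\theta$. Each $R\in\mathcal F$ is strictly below all other members of $\mathcal F$ at points arbitrarily close to $\theta$, since otherwise it could be deleted. By continuity, $\varphi=R$ around each such point close enough to $\theta$, so $\nabla\varphi$ exists there and equals $\nabla R$. As $\nabla R$ is continuous, $\nabla R(\theta)$ is one of the limits in (3). Hence

$$C:=\operatorname{conv}\{\nabla R(\theta):R\in\mathcal F\}\subseteq\partial^C\varphi(\theta).$$

*Project.* Let $p$ be the point of the polytope $C$ nearest to $g$, and put $v:=p-g$. For $s\in C$, the function $t\mapsto\|v+t(s-p)\|^2$ on $[0,1]$ is smallest at $0$, so

$$\langle s,v\rangle\geqslant\langle p,v\rangle=\langle g,v\rangle+\|v\|^2.$$

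Expand each of the finitely many $R\in\mathcal F$ to first order and use $R(\theta)\geqslant\varphi(\theta)$. As $t\downarrow0$,

$$\varphi(\theta+tv)=\min_{R\in\mathcal F}R(\theta+tv)\geqslant\varphi(\theta)+t\langle g,v\rangle+t\|v\|^2+o(t).$$

Comparison with (4) forces $v=0$, so $g=p\in C$. □

**Proof of Lemma 3.3.** Fix $i$ and a winner $j\in J_{min}(i,\theta)$. Write $f:=\ell_j(i,\cdot)$ and $m_i:=\min_{j'}\ell_{j'}(i,\cdot)$. Since $m_i\leqslant f$ with equality at $\theta$, (A2) gives

$$m_i(\theta+v)-m_i(\theta)\leqslant f(\theta+v)-f(\theta)=\int_0^1\langle\nabla f(\theta+tv),v\rangle\,dt\leqslant\langle\nabla f(\theta),v\rangle+\tfrac{L_0}2\|v\|^2.$$

Average over the winners with the weights defining $g$, and sum over $i$. □

**Proof of Theorem 3.4.** By (2) and (6), Lemma 3.2 applies and gives $g_k\in\partial^C\ell(\theta^{(k)})$. Taking $v=-\alpha g_k$ in (6) and using $\alpha L\leqslant1$ gives

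$$\ell(\theta^{(k+1)})\leqslant\ell(\theta^{(k)})-\tfrac\alpha2\|g_k\|^2.$$

Summing over $k$ yields

$$\sum\nolimits_{k=0}^K\|g_k\|^2\leqslant\tfrac2\alpha\big(\ell(\theta^{(0)})-\ell(\theta^{(K+1)})\big)\leqslant\frac{2\Delta}\alpha, \tag{9}$$

which implies (8). □

**Proof of Corollary 3.5.** Take $K=\lfloor2\Delta/(\alpha\varepsilon^2)\rfloor+1$. The right side of (9) is less than $K\varepsilon^2$, so $\|g_k\|<\varepsilon$ for some $1\leqslant k\leqslant K$. The distance bound follows from $g_k\in\partial^C\ell(\theta^{(k)})$. □

## B Proof of the Subdifferential Characterization

**Proof of Proposition 4.1.** Identity (2) and Lemmas 3.2 and 3.3 give $G(\theta)\subseteq\partial^C\ell(\theta)$.

Conversely, let $\theta^m\to\theta$ be points of differentiability with $\nabla\ell(\theta^m)\to s$. Along a subsequence, one assignment $\sigma$ attains (2) at every $\theta^m$. The nonnegative function $R_\sigma-\ell$ vanishes at these points, so $\nabla R_\sigma(\theta^m)=\nabla\ell(\theta^m)$. In the limit,

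$$s=\nabla R_\sigma(\theta),\qquad R_\sigma(\theta)=\ell(\theta).$$

The second equality forces $\sigma(i)\in J_{min}(i,\theta)$ for every $i$, so the first gives $s\in G(\theta)$. Since $G(\theta)$ is convex, it contains $\partial^C\ell(\theta)$. □
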